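# Learning Predictions for Robust Algorithms: The Price of Non-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms with predictions are valued for being robust: their cost stays bounded however wrong the prediction is. This makes their guarantees non-convex, and the standard way to learn a high-dimensional prediction is to discard the robust part of the guarantee. We show how to keep it, using a polynomial-time reduction to online binary classification. For a broad class of algorithms we learn the prediction and the robustness-consistency trade-off together, with no regret against a benchmark in which only the robustness term is doubled. The factor two is optimal unless NP = RP. More generally, for weighted $\ell_\infty$ errors, one guarantee can be efficiently learned against another exactly when the pair satisfies Jensen's inequality at the midpoint. For non-clairvoyant scheduling we recover the factor two inside the algorithm, obtaining the first efficient no-regret learner of permutation predictions for jobs with varying weights. These results answer two questions of Khodak, Balcan, Talwalkar, and Vassilvitskii.

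## 1 Introduction

An algorithm with predictions receives a guess $x$ about its instance $t$, and its cost is bounded by a function $U_t(x)$ of the quality of that guess. Since the work of Lykouris and Vassilvitskii [26] and Kumar et al. [20], the typical guarantee has had the form

$$U_t(x,\lambda)=\min\{f(\lambda)\,u_t(x),\ g_t(\lambda)\}.\tag{1}$$

Here $u_t$ grows with the prediction error, the cap $g_t$ provides robustness, and $\lambda$ trades one against the other.

Khodak et al. [18] gave a general method for obtaining predictions: bound the cost by a convex function of $x$ and run an online learner on it. However, a bounded convex function on $\mathbb R^d$ is constant. Their high-dimensional applications therefore drop the cap, which can change the best prediction completely. For example, suppose the error is $|x|$ with probability $1-\varepsilon$ and $|x-1|/\varepsilon$ otherwise, and the cap is one. Minimizing the uncapped error gives $x=1$, with expected cost $1-\varepsilon$, while $x=0$ costs $\varepsilon$. Exponential weights can handle the cap, but takes time exponential in the dimension. Khodak et al. left two questions open:

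- Can the prediction and $\lambda$ be learned together in general, beyond ski-rental [18, Section 7]?
- Can permutation predictions for scheduling be learned efficiently [18, Appendix E]?

We answer both, and find that the limit of efficient learning is a simple inequality. Let the learner pay $\Phi(\eta)$ for an error $\eta$, and let the best prediction in hindsight pay $\Psi(\eta)$. A convex function can lie between $\Phi$ and $\Psi$ only if the pair satisfies Jensen's inequality for every mixing weight. We need it only for the weight one half:

$$\Phi\Big(\frac{a+b}2\Big)\le\frac{\Psi(a)+\Psi(b)}2\qquad\text{for all }a,b\ge0.\tag{2}$$

The pair $\Phi(\eta)=\min\{\eta,1\}$, $\Psi(\eta)=\min\{\eta,2\}$ satisfies (2), although no convex function lies between them. Our method has two steps:

1. Find a submodular function of the coordinate errors that bounds the guarantee in the sense of (2).
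2. Run an online binary classifier on questions of the form "is coordinate $i$ of the perfect prediction at least $v$?", giving it at most one example per instance.

**Table 1:** Applications. All learners run in polynomial time.

| Problem | Learner pays | Best prediction in hindsight pays | Regret |
|---|---|---|---|
| General trade-off (§5) | $\min\{fu,g\}$ | $\min\{fu,2g\}$ | $\tilde O(B\sqrt{dT})$ for $g\le B$ |
| Bipartite matching (§3) | $\min\{\eta,\sqrt n\}$ | $\min\{\eta,2\sqrt n\}$ | $O(n\sqrt{T\log C})$ |
| Non-clairvoyant scheduling (§6) | cost of its schedule | bound of [23], unchanged | $\tilde O(\sqrt{nT}/\lambda_0)$ |
| Page migration (App. B) | error rate $Q$ | $2Q$ | $\tilde O(\sqrt{nT})$ |

Our contributions are as follows.

1. **Characterizing learnable guarantees:** Assuming NP ≠ RP, condition (2) is necessary and sufficient for efficient learning under weighted $\ell_\infty$ errors. Under every weighted $\ell_p$ error, a guarantee can be learned against itself exactly when it is convex.
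2. **Tuning robustness-consistency trade-offs:** For (1) with any weighted $\ell_p$ error, we learn $x$ and $\lambda$ together. The term $f(\lambda)u_t(x)$ is matched exactly, the cap is doubled, and no smaller factor is possible.
3. **Permutation predictions:** For weighted non-clairvoyant scheduling, even with release dates and parallel machines, we have no regret against the guarantee of Lindermayr and Megow [23] at the best order and the best $\lambda$. This holds although the best order is NP-hard to find.
4. **Matching and page migration:** We learn the capped running-time bound for matching, with regret that depends only logarithmically on the range $C$ of the duals. For page migration we remove the additive loss that [18] incurs on every instance.

## 2 Related work

Dinitz et al. [9] and Lindermayr and Megow [23] bound the sample complexity of particular predictions. The online approach of [18] was extended to discrete convex problems by Sakaue and Oki [28]. These works minimize uncapped errors. Srinivas and Blum [29] compete with several warm starts up to multiplicative factors. General non-convex online learning is possible given an offline optimizer [30], but our offline problems are NP-hard.

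Our reduction builds on the Lovász extension [25], its use in online learning [12, 17], its version for ordered domains [2], and half-integral rounding for submodular covering [16]. The closest antecedent is due to Finocchiaro et al. [10]. They show that for binary labels and a fixed submodular loss, the Lovász hinge is consistent for a problem in which one may abstain on some coordinates. The binary case of Theorem 3.3 is an online counterpart, with the prediction $1/2$ in the role of abstention. Bampis et al. [3] use vertex cover to rule out efficient approximate regret for a min-max problem. We use it to obtain a necessary condition on arbitrary pairs $(\Phi,\Psi)$.

With unit weights, single-machine completion time is linear in the permutation matrix and can be learned by [14]. Varying weights destroy this linearity. Chen et al. [8] study a different nonlinear objective, maximum tardiness. We use the online gambling algorithm of Hazan et al. [13], and a weighted version of the QuickSort rounding of Ailon and Mohri [1] that we extend to arriving jobs. Recent papers [5, 6, 22] sharpen the single-machine trade-off for a *given* prediction. Our subject is learning the prediction, and we do not claim to compete with those sharper bounds.

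## 3 Overview of the reduction and application to bipartite matching

**Setting:** Let $\mathcal X=\{0,\dots,K\}^d$, and write $|x|$ for the entrywise absolute value. In round $t\le T$ the learner sees features $\xi_t$, which may be empty, and chooses $x_t\in\mathbb R^d$. It then learns the perfect prediction $y_t\in\mathcal X$ and the guarantee $U_t(x)=G_t(|x-y_t|)$, where $G_t$ is nondecreasing in every coordinate. It competes with a class $\mathcal H$ of maps from features to $\mathcal X$. An adversary fixes the instances in advance. Running times count arithmetic operations and evaluations of the bounds.

**Step 1 - Midpoint bound:** A function $V$ is *submodular* if $V(r\vee s)+V(r\wedge s)\le V(r)+V(s)$, where $\vee$ and $\wedge$ are the entrywise maximum and minimum.

**Definition 3.1.** A nondecreasing submodular $V:\mathcal X\to\mathbb R$ is a **midpoint bound** for $G$ if $G\big(\frac{r+s}2\big)\le\frac{V(r)+V(s)}2$ for all $r,s\in\mathcal X$.

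Capped, logarithmic, and square-root guarantees all have natural midpoint bounds.

**Lemma 3.2.** Let $N(r)=\|(w_ir_i)_i\|_p$ for $w\ge0$ and $p\in[1,\infty]$. Then $N$ is submodular on $\mathbb R^d_{\ge0}$, and the following hold.

1. If $\Phi$ is nondecreasing and concave and $\Phi^\sharp(\eta)=2\Phi(\eta/2)-\Phi(0)$, then $\Phi^\sharp\circ N$ is a midpoint bound for $\Phi\circ N$.
2. If $p=\infty$ and nondecreasing $\Phi,\Psi$ satisfy (2), then $\Psi\circ N$ is a midpoint bound for $\Phi\circ N$.
3. If $u\ge0$ is nondecreasing, convex, and submodular, and $g\ge0$ is a constant, then $\min\{u,2g\}$ is a midpoint bound for $\min\{u,g\}$.

*Proof.* Any concave $\chi$ satisfies

$$\chi(c+a+b)+\chi(c)\le\chi(c+a)+\chi(c+b)\qquad(a,b\ge0).\tag{3}$$

Suppose $\chi$ is also nondecreasing and $u$ is nondecreasing and submodular. Take $c=u(r\wedge s)$, $a=u(r)-c$, and $b=u(s)-c$. Since $u(r\vee s)\le c+a+b$, (3) shows that $\chi\circ u$ is submodular. For finite $p$ this applies to $N$, the $p$th root of a separable function. For $p=\infty$, every nondecreasing function of $N$ is submodular, because $N(r\vee s)=\max\{N(r),N(s)\}$ and $N(r\wedge s)\le\min\{N(r),N(s)\}$. Thus all three proposed bounds are submodular.

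The midpoint inequalities follow from convexity of $N$ or $u$ together with (2). In part 1, (2) is (3) at $c=0$ with increments $a/2$ and $b/2$. In part 3 it reads $\min\{a+b,2g\}\le\min\{a,2g\}+\min\{b,2g\}$. ∎

**Step 2 - Online classification:** Let $E=[d]\times[K]$. A *query* consists of features $\xi$ and an element $(i,v)\in E$, and a predictor $h$ answers it with $1[h(\xi)_i\ge v]$. A *classifier with regret $R_T$* is a deterministic algorithm that, given past labeled queries, assigns each query a number in $[0,1]$. On any sequence of at most $T$ labeled queries, its total absolute loss must exceed that of each $h\in\mathcal H$ by at most $R_T$.

Given $y\in\mathcal X$, the *label* of $(i,v)$ is $1[y_i\ge v]$. Its *length* is $v-y_i$ if $v>y_i$, and $y_i-v+1$ otherwise. This is the smallest error in coordinate $i$ at which an integer prediction answers it incorrectly. For $S\subseteq E$, let $r(S)_i$ be the largest length of an element $(i,v)\in S$, or zero if there is none.

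> **Algorithm 1** (round $t$, with range parameter $B$)
>
> 1. Let $P_e$ be the classifier's output on $(\xi_t,e)$. Define $z(\theta)_i=\max\{v:P_{(i,v)}>\theta\}$, where $\max\emptyset=0$.
> 2. Draw $\theta$ uniformly from $(0,1)$ and predict $x_t=\frac12\big(z(\theta)+z(1-\theta)\big)$.
> 3. Observe $y_t$ and a midpoint bound $V_t$. Put $q_e=|P_e-\mathrm{label}(e)|$ and $F(S)=V_t(r(S))$.
> 4. Sort $E$ as $e_1,e_2,\dots$ by nonincreasing $q_e$. Put $\mu_k=F(\{e_1,\dots,e_k\})-F(\{e_1,\dots,e_{k-1}\})$.
> 5. Select $k$ with probability $\mu_k/B$ and give the classifier $(\xi_t,e_k)$ with its label. With the remaining probability, give it nothing.

**Theorem 3.3.** Suppose each $V_t$ is a midpoint bound for $G_t$ with $V_t(K\mathbf 1)-V_t(0)\le B$.

1. With a classifier of regret $R_T$, Algorithm 1 satisfies, for every $h\in\mathcal H$,
$$\mathbb E\sum_{t=1}^TU_t(x_t)\le\sum_{t=1}^TV_t(|h(\xi_t)-y_t|)+BR_T.$$
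2. For fixed predictions, that is $\mathcal H=\mathcal X$, one can achieve $R_T=\sqrt{\frac12Td\ln(K+1)}$ in time $\mathrm{poly}(d,T,\log K)$.
3. Given $O\big((B/\varepsilon)^2(d\log(K+1)+\log\frac1\delta)\big)$ i.i.d. instances, one can efficiently compute a distribution over predictions $\hat x$ such that, with probability at least $1-\delta$,
$$\mathbb E\,U(\hat x)\le\min_{x\in\mathcal X}\mathbb E\,V(|x-y|)+\varepsilon.$$

*Proof.* We prove part 1 here and the rest in Appendix A.1. Fix a round and condition on the past. We have $r(S\cup S')=r(S)\vee r(S')$ and $r(S\cap S')\le r(S)\wedge r(S')$, so $F$ is a nondecreasing submodular set function. In particular $\mu_k\ge0$ and $\sum_k\mu_k\le B$, so line 5 is well defined.

Let $S_\theta=\{e:q_e\ge\theta\}$, and write $z=z(\theta)$ and $y=y_t$. If $z_i>y_i$, then $(i,z_i)$ has label zero, lies in $S_\theta$, and has length $z_i-y_i$. If $z_i<y_i$, then $(i,z_i+1)$ has label one and $P_{(i,z_i+1)}\le\theta$. It therefore lies in $S_{1-\theta}$, and its length is $y_i-z_i$. Hence

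$$-r(S_{1-\theta})\le z(\theta)-y\le r(S_\theta).$$

Adding the same inequalities for $1-\theta$ gives $|x_t-y|\le\frac12\big(r(S_\theta)+r(S_{1-\theta})\big)$. Each $S_\theta$ is a prefix of the sorted order, so the midpoint inequality yields

$$\mathbb E_\theta U_t(x_t)\le\int_0^1F(S_\theta)\,d\theta=F(\emptyset)+\sum_k\mu_kq_{e_k}.$$

Now let $D$ be the set of elements that $h$ answers incorrectly, so that $r(D)=|h(\xi_t)-y|$. Add the elements of $D$ in sorted order. By submodularity, adding $e_k$ increases $F$ by at least $\mu_k$, so $F(D)\ge F(\emptyset)+\sum_{e_k\in D}\mu_k$. Subtracting,

$$\mathbb E_\theta U_t(x_t)-V_t(|h(\xi_t)-y|)\le\sum_k\mu_k\big(q_{e_k}-1[e_k\in D]\big)=B\,\mathbb EZ_t.\tag{4}$$

Here $Z_t$ is the classifier's loss minus that of $h$ on the query of line 5, or zero if there is no query. Since $\sum_tZ_t\le R_T$ always, summing (4) proves the claim. ∎

The additive term obtained from part 2 equals the standard regret bound of exponential weights over all $(K+1)^d$ predictions.

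**Bipartite matching:** On a graph with $n$ vertices and $m$ edges, a predicted dual $x\in\mathbb R^n$ gives a minimum-weight perfect matching in time $\tilde O(m\sqrt n\min\{\|x-y\|_1,\sqrt n\})$, where $y$ is the optimal dual [9; 18, Theorem 3.1]. Lemma 3.2 and Theorem 3.3 with $B=2\sqrt n$ give the following.

**Corollary 3.4.** If $y_t\in\{-C,\dots,C\}^n$ for all $t$, then for every $x$ in this set Algorithm 1 satisfies

$$\mathbb E\sum_t\min\{\|x_t-y_t\|_1,\sqrt n\}\le\sum_t\min\{\|x-y_t\|_1,2\sqrt n\}+n\sqrt{2T\ln(2C+1)}.$$

The bound implied by [18] has no cap on the right and has additive term $Cn\sqrt{2T}$. Real-valued targets with Lipschitz guarantees, such as the log-weights used in load balancing [21], can be rounded to a fine grid, since $K$ enters only through its logarithm.

## 4 Characterizing the learnable guarantees

We next show that the loss in Theorem 3.3 is forced on every efficient learner. Let $\Phi,\Psi:[0,\infty)\to\mathbb R$ be continuous, nondecreasing, and of at most polynomial growth. For the positive results we assume access to their values, and to subgradients when they are convex. An instance is a pair $(w_t,y_t)\in[0,W]^d\times\mathcal X$, revealed after $x_t$ is chosen, and the error is $\eta_t(x)=\|(w_{ti}(x_i-y_{ti}))_i\|_p$. Such varying weights arise in $b$-matching [18] and in scheduling (Section 6).

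**Definition 4.1.** The pair $(\Phi,\Psi)$ is **learnable for $\ell_p$** if, for all constants $K$ and $W$, there are a constant $\nu>0$ and a randomized learner with running time $\mathrm{poly}(d,T)$ that guarantees

$$\mathbb E\sum_t\Phi(\eta_t(x_t))\le\min_{x\in\mathcal X}\sum_t\Psi(\eta_t(x))+\mathrm{poly}(d)\,T^{1-\nu}.$$

We use the following hardness result. *For every $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $(\frac12-\varepsilon)n$ from those with no independent set of size $\varepsilon n$.* Khot and Regev [19] proved this under the Unique Games Conjecture, and the recent preprint [27] proves it unconditionally. Part 3 below does not depend on it.

**Theorem 4.2.** Suppose NP ≠ RP.

1. The pair $(\Phi,\Psi)$ is learnable for $\ell_\infty$ if and only if it satisfies (2).
2. For every $p\in[1,\infty]$ and $c\ge0$, the pair $(\min\{\eta,1\},\min\{\eta,c\})$ is learnable for $\ell_p$ if and only if $c\ge2$.
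3. For every $p\in[1,\infty]$, the pair $(\Phi,\Phi)$ is learnable for $\ell_p$ if and only if $\Phi$ is convex.

*Proof.* Part 3 is proved in Appendix A.2. Sufficiency in parts 1 and 2 follows from Lemma 3.2 and Theorem 3.3. For necessity, we may let targets and comparators take any finitely many fixed rational values: translate them, clear denominators, and rescale the weights.

Suppose (2) fails. By continuity it fails at rationals $0\le a<b$. Put $\bar\eta=\frac{a+b}2$ and $\Delta=\Phi(\bar\eta)-\frac12(\Psi(a)+\Psi(b))>0$. Given a graph on $n$ vertices, create a coordinate for each edge and an instance for each vertex. Instance $v$ has weight one on the edges at $v$ and zero elsewhere. On each edge, one endpoint has target $0$ and the other has target $a+b$.

For any $x$ and any edge $uv$ we have $\eta_u(x)+\eta_v(x)\ge a+b$. Hence $I(x)=\{v:\eta_v(x)<\bar\eta\}$ is independent. With $M=\Phi(\bar\eta)-\Phi(0)+1$, a uniformly random vertex satisfies

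$$\mathbb E_v\Phi(\eta_v(x))\ge\Phi(\bar\eta)-M|I(x)|/n.\tag{5}$$

Now suppose $I^*$ is an independent set of size at least $(\frac12-\varepsilon)n$. For each edge $e$ choose $x^*_e\in\{a,b\}$, at distance $a$ from the target of its endpoint in $I^*$ if it has one. Then $\eta_v(x^*)\le a$ on $I^*$ and $\eta_v(x^*)\le b$ elsewhere, so

$$\mathbb E_v\Psi(\eta_v(x^*))\le\Phi(\bar\eta)-\Delta+\varepsilon(\Psi(b)-\Psi(a)).\tag{6}$$

Fix $\varepsilon\le\Delta/(4M)$ so that the last term is at most $\Delta/4$. Run the learner on $T=\mathrm{poly}(n)$ independent uniform vertices, with $T$ large enough that its regret is at most $\Delta T/4$. Each $x_t$ is independent of the vertex drawn in round $t$. So for a uniformly random round $\tau$, (5) and (6) give

$$\mathbb E|I(x_\tau)|/n\ge\Delta/(2M)\ge2\varepsilon.$$

We thus find an independent set of size at least $\varepsilon n$ with probability at least $\varepsilon$, which implies NP = RP.

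For part 2, take $c<2$ and use the same instances with $a=0$ and $b=2$. Inequality (5) holds for every $p$. The comparator pays zero on $I^*$ and at most $c$ elsewhere, so (6) holds with $\Delta=1-c/2$ and last term $\varepsilon c$. The rest is unchanged. ∎

Setting $a=0$ in (2) gives $\Psi(b)\ge2\Phi(b/2)-\Psi(0)$. So for every concave $\Phi$, the function $\Phi^\sharp$ is the *pointwise smallest* benchmark that is learnable for $\ell_\infty$ and agrees with $\Phi$ on perfect predictions.

## 5 Tuning robustness-consistency trade-offs while learning to predict

We now answer the first question of [18]. Let $u_t(x)$ in (1) be a nonnegative, nondecreasing, convex, submodular function of $|x-y_t|$. Examples are weighted $\ell_p$ errors, squared errors, and sums of these with a constant such as the optimal cost.

**Theorem 5.1.** Let $\Lambda$ be a finite set of parameters, and suppose $f\ge0$ and $0\le g_t\le B$ on $\Lambda$. Given a classifier with regret $R_T$, there is a learner using $|\Lambda|$ copies of Algorithm 1 such that, for all $h\in\mathcal H$ and $\lambda\in\Lambda$,

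$$\mathbb E\sum_tU_t(x_t,\lambda_t)\le\sum_t\min\{f(\lambda)u_t(h(\xi_t)),\,2g_t(\lambda)\}+2BR_T+B\sqrt{\tfrac12T\ln|\Lambda|}.$$

For fixed predictions it runs in polynomial time. Unless NP = RP, no polynomial-time learner achieves this with $2g_t$ replaced by $cg_t$ for a constant $c<2$.

*Proof.* For each $\lambda$, run Algorithm 1 with the midpoint bound $\min\{f(\lambda)u_t,2g_t(\lambda)\}$ of Lemma 3.2, whose range is at most $2B$. Each copy proposes some $x_t^\lambda$, and all the losses $U_t(x_t^\lambda,\lambda)\in[0,B]$ can be evaluated after the round. Choose which copy to follow by exponential weights, at an additional regret of $B\sqrt{\frac12T\ln|\Lambda|}$ [7, Theorem 2.2]. The lower bound is Theorem 4.2(2), which is the case $|\Lambda|=1$ and $f=g_t=1$. ∎

The factor two appears only in the benchmark. The algorithm itself is unmodified, so its cost on every instance is at most $g_t(\lambda_t)$. If $f$ and $g_t$ are Lipschitz, an interval of parameters can be replaced by a grid of polynomial size.

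## 6 Learning permutations for non-clairvoyant scheduling

**Scheduling:** Each instance contains some subset of $n\ge2$ jobs. Job $j$ is released at time $r_j$, when its weight $w_j>0$ is revealed. Its processing time $p_j>0$ is revealed at its completion time $C_j$. On $m$ identical machines, a schedule gives the alive jobs rates in $[0,1]$ that sum to at most $m$. Its cost is $\sum_jw_jC_j$.

A *tournament* is an array $Q_{ij}\in[0,1]$, $i\ne j$, with $Q_{ij}+Q_{ji}=1$. An order $\pi$ is identified with the tournament $Q_{ij}=1[i\text{ precedes }j]$. Summing over the jobs present, define

$$\eta(Q)=\sum_{i<j}|p_iw_j-p_jw_i|\cdot|Q_{ij}-y_{ij}|,\qquad y_{ij}=1[p_iw_j\le p_jw_i].$$

Given a predicted order $\pi$ and $\lambda\in(0,1)$, the algorithm of Lindermayr and Megow [23, Theorems 10 and 13] has cost at most

$$L(\pi,\lambda)=\min\Big\{\frac{\kappa\,\mathrm{OPT}+\eta(\pi)/m}{1-\lambda},\ \frac{\rho\,\mathrm{OPT}}\lambda\Big\}.$$

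Here $(\kappa,\rho)=(1,2)$ for one machine without release dates, and $(\kappa,\rho)=(2,3)$ in general.

Even without the cap, the best order in hindsight is NP-hard to find. An instance with two unit-weight jobs of sizes 1 and 2 costs 4 or 5 depending on their order, so collections of such instances encode minimum feedback arc set. We therefore learn a tournament, which may contain cycles, and turn it into an order only as the weights are revealed.

**Theorem 6.1.** Let $\mathrm{ALG}_t$ denote the learner's actual cost on instance $t$.

1. For every $\lambda_0\in(0,\frac12]$ there is a polynomial-time non-clairvoyant learner that is $\frac\rho{2\lambda_0}$-competitive on every instance and, if $\mathrm{OPT}_t\le1$ for all $t$, satisfies
$$\mathbb E\sum_t\mathrm{ALG}_t\le\inf_{\pi,\ \lambda\in[\lambda_0,1)}\sum_tL_t(\pi,\lambda)+O\Big(\frac1{\lambda_0}\sqrt{T(n\log^3n+\log T)}\Big).$$
2. On one machine without release dates, if $w_j\le w_{\max}$ and $p_j\le p_{\max}$, there is a polynomial-time non-clairvoyant learner whose expected regret against the actual cost of the best fixed order is at most $w_{\max}p_{\max}\binom n2\sqrt{\frac12T\ln2}$.

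The regret in part 1 is within a factor $O(\log n)$ of the bound for exponential weights over all $n!$ orders. In part 2, costs can be of order $w_{\max}p_{\max}n^2$, and with this range exponential weights gives a bound larger than ours by a factor of order $\sqrt{n\log n}$. (Theorem E.1 of [18] is stated with range $w_{\max}p_{\max}n$.)

**Rounding a tournament:** *Weighted QuickSort* picks a pivot $k$ with probability proportional to $w_k$. It places every other job $j$ before $k$ independently with probability $Q_{jk}$, and after $k$ otherwise. It then recurses on both sides. For equal weights the next lemma is due to Ailon and Mohri [1].

**Lemma 6.2.** Under weighted QuickSort, the expected total weight placed behind job $i$ is $\sum_{j\ne i}Q_{ij}w_j$.

*Proof.* Use induction on the number of jobs. If $i$ is the pivot, the claim is immediate. If the pivot is $k\ne i$, then $k$ contributes $Q_{ik}w_k$. By induction, each $j\ne i,k$ contributes $w_j$ times

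$$Q_{ik}Q_{kj}+(1-Q_{ik}Q_{kj}-Q_{jk}Q_{ki})Q_{ij}=Q_{ij}+\big(Q_{ik}Q_{kj}Q_{ji}-Q_{ij}Q_{jk}Q_{ki}\big).$$

The last bracket changes sign when $j$ and $k$ are exchanged. Averaging over the pivot gives it a coefficient proportional to $w_jw_k$, so these terms cancel. ∎

**The scheduler:** Fix $Q$ and $\lambda\in[0,\frac12]$, and number the jobs in order of release. We maintain an order $\sigma_k$ of jobs $1,\dots,k$, including completed ones. When job $k$ arrives, form the tournament that agrees with $\sigma_{k-1}$ on the earlier jobs and with $Q$ on pairs containing $k$. Apply weighted QuickSort to it to obtain $\sigma_k$.

Let $A$ be the set of alive jobs. Their weighted equipartition shares [4] are $s_j=1$ if $|A|\le m$, and otherwise $s_j=\min\{1,\tau w_j\}$, with $\tau$ chosen so that $\sum_{j\in A}s_j=m$. We run job $j\in A$ at rate

$$(1-2\lambda)\cdot1[j\text{ is among the first }m\text{ alive jobs in the current order}]+2\lambda s_j.$$

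Put $\alpha=\sum_jw_j(r_j+p_j)$ and $\beta=\frac1m\sum_{i<j}\min\{p_iw_j,p_jw_i\}$. The scheduler has the following guarantee (proof in A.3).

**Lemma 6.3.** The expected cost is at most $\dfrac{\alpha+\beta+\eta(Q)/m}{1-\lambda}$. If $\lambda>0$, the cost is always at most $\dfrac{\alpha+2\beta}{2\lambda}$.

Giving a share $2\lambda$ to equipartition thus loses only a factor $1/(1-\lambda)$, because half of that work is useful in any order. For unit weights and perfect predictions on one machine this saving is known [20]. We need it for arbitrary tournaments, where it pays exactly for the factor two in Theorem 5.1.

*Proof of Theorem 6.1.* Clearly $\alpha\le\mathrm{OPT}$. We also have $\beta\le\mathrm{OPT}$, by Smith's rule on one machine of speed $m$ without release dates. On one machine without release dates, $\alpha+\beta=\mathrm{OPT}$. Thus $\alpha+\beta\le\kappa\,\mathrm{OPT}$ and $\alpha+2\beta\le\rho\,\mathrm{OPT}$.

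Apply Theorem 5.1 with $K=1$, one coordinate per pair $i<j$, and

$$u_t=\alpha_t+\beta_t+\frac{\eta_t}m,\qquad f(\lambda)=\frac1{1-\lambda},\qquad g_t(\lambda)=\frac{\alpha_t+2\beta_t}{2\lambda},\qquad B=\frac\rho{2\lambda_0}.$$

These are computable once the instance ends. Let $\Lambda$ consist of the numbers $\frac12-\frac kT\ge\lambda_0$ with integer $k\ge0$. Classification against the class of orders is the online gambling problem, for which Hazan et al. [13] give an efficient deterministic algorithm with $R_T=O(\sqrt{Tn\log^3n})$. Each prediction $x_t$ is a tournament, and we pass it to the scheduler with $\lambda_t$. By Lemma 6.3 the expected cost is at most $U_t(x_t,\lambda_t)$, and the competitive ratio is at most $\rho/(2\lambda_0)$.

Since $2g_t(\lambda)\le\rho\,\mathrm{OPT}_t/\lambda$, the benchmark of Theorem 5.1 is at most $\sum_tL_t(\pi,\lambda)$. This proves the bound for $\lambda\in\Lambda$. Rounding $\lambda\in[\lambda_0,\frac12]$ up to $\Lambda$ multiplies $L_t$ by at most $1+2/T$, which adds at most $2\rho/\lambda_0$ in total. For $\lambda>\frac12$ we have

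$$L_t(\pi,\lambda)\ge\min\{2\kappa,\rho\}\,\mathrm{OPT}_t=\rho\,\mathrm{OPT}_t\ge g_t(\tfrac12).$$

The copy with parameter $\frac12$ never pays more than this, and our regret to that copy is at most $B\sqrt{\frac12T\ln|\Lambda|}$. This proves part 1.

For part 2 take $\lambda=0$. Our expected cost is at most $\mathrm{OPT}_t+\eta_t(Q_t)$, while the order $\pi$ costs exactly $\mathrm{OPT}_t+\eta_t(\pi)$. Choose each entry of $Q_t$ by exponential weights on the two orientations of its pair, whose losses lie in $[0,w_{\max}p_{\max}]$. Summing the $\binom n2$ regret bounds gives the result. ∎

The scheduler is invariant under scaling all weights. On one machine without release dates we may therefore divide each instance by $\mathrm{OPT}_t$ after it ends, and part 1 then bounds the sum of the competitive ratios.

## 7 Conclusion and future work

Robust guarantees can be learned efficiently in high dimension. The price is a factor two in the robustness term of the benchmark. It cannot be avoided in general, but the scheduling example shows that redesigning the algorithm can recover it.

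Some limitations remain. For finite $p$ we settle capped guarantees and the case $\Psi=\Phi$, but do not characterize all learnable pairs. Our lower bounds use errors whose weights vary between instances, and a fixed norm may allow better benchmarks. Finally, our reduction is only as efficient as its classifier. For linear maps of features that classifier must agnostically learn halfspaces, so efficient results there will likely need assumptions on the data.

## References

[1] N. Ailon, M. Mohri. An efficient reduction of ranking to classification. COLT 2008.

[2] F. Bach. Submodular functions: from discrete to continuous domains. Mathematical Programming, 2019.

[3] E. Bampis, D. Christou, B. Escoffier, K. T. Nguyen. Online learning for min-max discrete problems. arXiv:1907.05944.

[4] O. Beaumont, N. Bonichon, L. Eyraud-Dubois, L. Marchal. Minimizing weighted mean completion time for malleable tasks scheduling. IPDPS 2012.

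[5] Z. Benomar, R. Cosson, A. Lindermayr, J. Schlöter. Non-clairvoyant scheduling with progress bars. arXiv:2509.19662.

[6] Z. Benomar, V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503.

[7] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[8] Y. Chen, K. Hatano, E. Takimoto. Online learning for minimizing maximum tardiness in single-machine scheduling. arXiv:2611.27067.

[9] M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Faster matchings via learned duals. NeurIPS 2021.

[10] J. Finocchiaro, R. Frongillo, E. Nueve. The structured abstain problem and the Lovász hinge. COLT 2022.

[11] J. Håstad. Some optimal inapproximability results. JACM, 2001.

[12] E. Hazan, S. Kale. Online submodular minimization. JMLR, 2012.

[13] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.

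[14] D. Helmbold, M. Warmuth. Learning permutations with exponential weights. JMLR, 2009.

[15] P. Indyk, F. Mallmann-Trenn, S. Mitrović, R. Rubinfeld. Online page migration with ML advice. AISTATS 2022.

[16] S. Iwata, K. Nagano. Submodular function minimization under covering constraints. FOCS 2009.

[17] S. Jegelka, J. Bilmes. Online submodular minimization for combinatorial structures. ICML 2011.

[18] M. Khodak, M.-F. Balcan, A. Talwalkar, S. Vassilvitskii. Learning predictions for algorithms with predictions. NeurIPS 2022.

[19] S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. JCSS, 2008.

[20] R. Kumar, M. Purohit, Z. Svitkina. Improving online algorithms via ML predictions. NeurIPS 2018.

[21] S. Lattanzi, T. Lavastida, B. Moseley, S. Vassilvitskii. Online scheduling via learned weights. SODA 2020.

[22] S. Li, N. Christianson, T. Li. Near-optimal consistency-robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037.

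[23] A. Lindermayr, N. Megow. Permutation predictions for non-clairvoyant scheduling. SPAA 2022. arXiv:2202.10199.

[24] N. Littlestone, M. Warmuth. The weighted majority algorithm. Information and Computation, 1994.

[25] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[26] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. JACM, 2021.

[27] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, 2026.

[28] S. Sakaue, T. Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. NeurIPS 2022.

[29] V. Srinivas, A. Blum. Competitive strategies to use "warm start" algorithms with predictions. SODA 2025.

[30] A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT 2020.

## A Deferred proofs

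### A.1 Proof of Theorem 3.3, parts 2 and 3

For each coordinate $i$, run exponential weights with step-size $\gamma$ on the values $0,\dots,K$, and let $P_{(i,v)}$ be the probability of the values at least $v$. If coordinate $i$ receives $T_i$ queries, its regret is at most $\ln(K+1)/\gamma+\gamma T_i/8$ [7, Theorem 2.2]. Summing over $i$ and taking $\gamma=\sqrt{8d\ln(K+1)/T}$ gives the stated $R_T$.

Each update multiplies the weights on an interval by $e^{-\gamma}$. Each distribution is therefore piecewise constant with at most $T+1$ pieces, so any $P_e$ and $z(\theta)$ can be computed in time $\mathrm{poly}(d,T,\log K)$.

It remains to implement lines 4 and 5 without listing $E$. Break ties in line 4 by increasing length and then by index. Split $E$ into $2d$ chains according to coordinate and label. Since $P_{(i,v)}$ is nonincreasing in $v$, each chain appears in the sorted order by increasing length. Thus the vector $r(S)$ of the prefix $S$ ending at a given element can be found by one binary search per chain.

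Now draw $b$ uniformly from $(0,B]$, and find the first element whose prefix has $F(S)-F(\emptyset)\ge b$, if there is one. This again takes one binary search per chain, and it selects $e_k$ with probability $\mu_k/B$. This proves part 2.

For part 3, let $h$ be the minimizer on the right-hand side and average (4) over the current instance. Since $Z_t\in[-1,1]$, the Azuma–Hoeffding inequality gives

$$\sum_t\mathbb E[Z_t\mid\text{past}]\le R_T+\sqrt{2T\ln(1/\delta)}$$

with probability at least $1-\delta$. Let $\hat x$ be the prediction of a uniformly random round, with a fresh $\theta$. Its excess over the benchmark is at most $B/T$ times this bound, which is at most $\varepsilon$ for the stated $T$. ∎

### A.2 Proof of Theorem 4.2, part 3

If $\Phi$ is convex, the losses are convex and $\mathrm{poly}(d)$-Lipschitz on $[0,K]^d$, so online gradient descent suffices, as in [18]. Otherwise, by continuity, there are $0\le a<b$ with midpoint $\bar\eta$ and $\Delta=\Phi(\bar\eta)-\frac12(\Phi(a)+\Phi(b))>0$. We reduce from Max-Cut, which is NP-hard to approximate within any constant factor above $16/17$ [11]. There is one coordinate per vertex.

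**Forcing signs:** Let $\phi(s)=\Phi(|s-\bar\eta|)+\Phi(|s+\bar\eta|)$. This function is even and continuous. It has $\phi(\frac{b-a}2)<\phi(0)$, and $\phi(s)\ge\phi(0)$ for $|s|\ge2\bar\eta$. It therefore has a smallest and a largest positive minimizer, $s_-$ and $s_+$.

The function $\chi(s)=\frac14(\phi(s_-s)+\phi(s_+s))$ is minimized exactly at $s=\pm1$, since minimizing its first term requires $|s|\ge1$ and minimizing its second requires $|s|\le1$. It is the average loss of four instances with a single nonzero weight.

**Rewarding cuts:** Put $w=2^{-1/p}\frac{b-a}2$ and $y=\frac{b+a}{b-a}$, so that $w|1-y|=2^{-1/p}a$ and $w|1+y|=2^{-1/p}b$. Let $\zeta(s,s')$ be the average loss of the two instances with weights $(w,w)$ and targets $(y,-y)$ and $(-y,y)$. At opposite signs the two errors are $a$ and $b$. At equal signs both errors equal the $p$th power mean of $a$ and $b$, which is at least $\bar\eta$. So $\zeta$ is smaller at opposite signs than at equal signs, by a fixed amount that is at least $\Delta$.

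**The reduction:** Draw a uniform edge $uv$, and then one of the instances above, so that the expected loss given the edge is

$$\ell(x_u,x_v)=\tfrac{1-\delta}2\big(\chi(x_u)+\chi(x_v)\big)+\delta\,\zeta(x_u,x_v).$$

Let $J$ be a compact interval with $\pm1$ and all targets in its interior. Clipping predictions to $J$ never increases a loss. For any $\varepsilon>0$ there is a rational $\delta>0$ such that

$$\ell(s,s')\ge\ell(\operatorname{sgn}s,\operatorname{sgn}s')-\varepsilon\delta\qquad\text{on }J^2,$$

where $\operatorname{sgn}0=1$. Near the four sign vectors this holds because $\zeta$ is continuous and $\chi$ is minimized at $\pm1$. Elsewhere $\chi(s)+\chi(s')$ exceeds its minimum by a positive constant while $\zeta$ is bounded, so it holds for small $\delta$.

Replace the finitely many weights and targets by rationals, changing $\ell$ by at most $\varepsilon\delta$ on $J^2$. None of these choices depends on the graph. Run the learner on independent instances for polynomially many rounds, until its average regret is at most $\varepsilon\delta$, and compare it with the sign vector of a maximum cut. For a random round $\tau$, the expected average of $\ell$ at $\operatorname{sgn}x_\tau$ exceeds that of the comparator by at most $4\varepsilon\delta$. The expected fraction of edges cut by $\operatorname{sgn}x_\tau$ is therefore within $4\varepsilon/\Delta$ of the maximum, which is at least $\frac12$. Since $\varepsilon$ is arbitrary, NP = RP. ∎

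### A.3 Proof of Lemma 6.3

**The first bound:** Let $b_i^k$ be the weight behind job $i$ in $\sigma_k$, and write $b_i$ for its current value. We claim that at all times

$$\sum_{i\in A}\mathrm{rate}_i\cdot\Big(w_i+\frac{b_i}m\Big)\ge(1-\lambda)\,w(A).\tag{7}$$

If $|A|\le m$, all rates are one and (7) is clear. Otherwise each of the first $m$ alive jobs precedes all the remaining $|A|-m$, so the sum of $w_i+b_i/m$ over those $m$ jobs is at least $w(A)$. It thus suffices to show $\sum_{i\in A}s_i(w_i+b_i/m)\ge w(A)/2$.

Let $H=\{i\in A:s_i=1\}$ and $S=A\setminus H$, so that $\tau w(S)=m-|H|$. Each pair of alive jobs contributes at least $\min\{s_iw_j,s_jw_i\}$ to $\sum_is_ib_i$. This minimum is $w_j$ for $i\in H$ and $j\in S$, and it is $\tau w_iw_j$ for $i,j\in S$. Therefore

$$\begin{aligned}\sum_{i\in A}s_i\Big(w_i+\frac{b_i}m\Big)&\ge w(H)+\tau\sum_{i\in S}w_i^2+\frac{|H|}m\,w(S)+\frac\tau{2m}\Big(w(S)^2-\sum_{i\in S}w_i^2\Big)\\&\ge w(H)+\frac{m+|H|}{2m}\,w(S)\ \ge\ \frac{w(A)}2.\end{aligned}$$

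This proves (7). Let $a_i^k$ be the work done on job $i$ while $\sigma_k$ is the current order, so that $\sum_{k\ge i}a_i^k=p_i$. Integrating (7) over time gives

$$(1-\lambda)\sum_jw_j(C_j-r_j)\le\sum_iw_ip_i+\frac1m\sum_i\sum_{k\ge i}a_i^kb_i^k.\tag{8}$$

By Lemma 6.2, $\mathbb Eb_i^i=\sum_{j<i}Q_{ij}w_j$, and for $k>i$,

$$\mathbb E[b_i^k\mid\sigma_1,\dots,\sigma_{k-1}]=b_i^{k-1}+Q_{ik}w_k.$$

So $(b_i^k)_{k\ge i}$ is a submartingale whose final value $b_i^{\mathrm{end}}$ has mean $\sum_{j\ne i}Q_{ij}w_j$. The instance is fixed, so $a_i^k\ge0$ is determined by $\sigma_1,\dots,\sigma_k$. It follows that

$$\mathbb E\sum_{k\ge i}a_i^kb_i^k\le\mathbb E\sum_{k\ge i}a_i^kb_i^{\mathrm{end}}=p_i\sum_{j\ne i}Q_{ij}w_j.$$

Checking one pair at a time shows $\sum_{i\ne j}Q_{ij}p_iw_j=m\beta+\eta(Q)$. Substituting into (8) and adding the release dates proves the first bound.

**The second bound:** Set $s_i=0$ for jobs that are not alive. While $j$ is alive,

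$$1\le s_j+\frac1m\sum_{i\ne j}\min\Big\{s_i,\ \frac{s_jw_i}{w_j}\Big\}.$$

This is clear if $s_j=1$. Otherwise the shares sum to $m$, and each satisfies $s_i\le\tau w_i=s_jw_i/w_j$. Integrating over $[r_j,C_j]$ and using $2\lambda\int s_i\le p_i$ gives

$$2\lambda\,w_j(C_j-r_j)\le w_jp_j+\frac1m\sum_{i\ne j}\min\{p_iw_j,p_jw_i\}.$$

Summing over $j$ and using $2\lambda\le1$ yields $2\lambda\sum_jw_jC_j\le\alpha+2\beta$. ∎

## B General norms and page migration

Some error measures are not submodular. For these, a variant of Algorithm 1 in the spirit of weighted majority [24] loses a factor two on the whole error-dependent part of the guarantee.

**Theorem B.1.** Let $G_t(r)=\Phi_t(N_t(\psi(r_1),\dots,\psi(r_d)))$, where $\Phi_t$ is nondecreasing and concave, $N_t$ is a seminorm that is nondecreasing on $\mathbb R^d_{\ge0}$, and $\psi$ is nondecreasing with $\psi(0)=0$. Suppose $G_t(K\mathbf 1)-G_t(0)\le B$. Given subgradients of $N_t$ and a classifier with regret $R_T$, one can choose $x_t\in\mathcal X$ so that for every $h\in\mathcal H$,

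$$\mathbb E\sum_tU_t(x_t)\le\sum_t\big(2U_t(h(\xi_t))-G_t(0)\big)+2BR_T.$$

*Proof.* Predict $x_t=z(\frac12)$, and let $r=|x_t-y_t|$ and $a=\psi(r)$, applied entrywise. As in Theorem 3.3, every $i$ with $r_i>0$ has an element $e_i$ of length $r_i$ with $q_{e_i}\ge\frac12$.

If $N_t(a)=0$, the learner pays $G_t(0)$ and we give the classifier nothing. Otherwise take a subgradient $u$ of $N_t$ at $a$. It satisfies $\langle u,a\rangle=N_t(a)$ and $\langle u,a'\rangle\le N_t(a')$ for all $a'$. Taking $a'$ to be $a$ with coordinate $i$ zeroed shows $u_ia_i\ge0$. Select $e_i$ for the classifier with probability $\mu_i/B$, where

$$\mu_i=\frac{u_ia_i}{N_t(a)}\big(G_t(r)-G_t(0)\big).$$

Then $\sum_i\mu_iq_{e_i}\ge\frac12(U_t(x_t)-G_t(0))$.

Let $D$ be the set of $i$ for which $h$ answers $e_i$ incorrectly. On $D$ the error of $h$ is at least $r_i$. Hence $c=\sum_{i\in D}u_ia_i/N_t(a)\in[0,1]$ satisfies $cN_t(a)\le N_t(\psi(|h(\xi_t)-y_t|))$. By concavity,

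$$\sum_{i\in D}\mu_i=c\big(\Phi_t(N_t(a))-\Phi_t(0)\big)\le\Phi_t(cN_t(a))-\Phi_t(0)\le U_t(h(\xi_t))-G_t(0).$$

Subtract the two bounds and sum over rounds, as after (4). ∎

**Page migration:** Here one predicts a sequence $s$ of $n$ requests in a finite set $\mathcal K$. The competitive ratio of Indyk et al. [15] is $(1+\gamma)(1+O(Q(\hat s,s)))$, where $Q$ is the largest fraction of mistakes in any window of $\gamma D$ requests and $D$ is the migration cost factor. Number the points of $\mathcal K$ arbitrarily, and let $\psi(r)=1[r>0]$, $\Phi_t(\eta)=\eta$, and $N_t$ be the largest window average of absolute values. Theorem B.1 with the classifier of Appendix A.1 gives

$$\mathbb E\sum_tQ(\hat s_t,s_t)\le2\min_{\hat s\in\mathcal K^n}\sum_tQ(\hat s,s_t)+\sqrt{2Tn\ln|\mathcal K|}.$$

By comparison, [18, Section 4] loses an additive term of order $\log(n-\gamma D+1)/(\gamma D)$ on every instance, and its regret grows linearly in $n$.
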